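# The Bit Complexity of High-Dimensional Nonconvex Distributed Optimization with Two Nonsmooth Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed primal-dual methods solve nonconvex nonsmooth distributed problems in $O(\epsilon^{-2})$ iterations when a single agent holds the nonsmooth term. We determine the cost of a second nonsmooth agent. Each of two agents holds an $L$-smooth function and a convex $G$-Lipschitz function on $\mathbb R^n$. The initial gap is at most $\Delta$, and the initial gradients have norm at most $G$. The goal is a point within $\epsilon/L$ of an $\epsilon$-stationary point of the average. For small $\epsilon$, and $n$ above a polynomial in $L\Delta/\epsilon^2$ and $G/\epsilon$, we prove that $\Theta(nL\Delta G/\epsilon^3)$ bits are necessary and sufficient. The lower bound covers every randomized protocol, with arbitrary encoding and unlimited local computation. The upper bound is deterministic. With one nonsmooth agent, $O(nL\Delta/\epsilon^2+n\log(G/\epsilon))$ bits suffice.

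## 1 INTRODUCTION

We consider $N$ agents that cooperate to solve

$$
\min_{x\in\mathbb R^n}\ \Phi(x)=\frac1N\sum_{i=1}^N\big(f_i(x)+h_i(x)\big). \tag{1}
$$

Here $f_i$ is smooth and possibly nonconvex, $h_i$ is convex and possibly nonsmooth, and both are known only to agent $i$.

Chen et al. (2021) gave a primal-dual algorithm for (1) that uses compressed messages and needs $O(\epsilon^{-2})$ iterations. Its analysis rests on a dual error bound, whose proof requires all agents except one to be smooth. This leaves a basic question: *how many bits are needed when more than one agent is nonsmooth?*

Lower bounds on iterations do not answer it. Their hard instances reveal one new coordinate per step, so their messages are very compressible. A bound on bits must force the agents to use the same $n$ coordinates repeatedly. It must also exclude sketching, preconditioning and the reuse of earlier messages.

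Our contributions are as follows.

- We prove that two nonsmooth agents need $\Omega(nL\Delta G/\epsilon^3)$ bits to get within $\epsilon/L$ of an $\epsilon$-stationary point, for small $\epsilon$ and polynomially large $n$. No structure is imposed on the algorithm.
- We give a deterministic protocol that matches this bound up to an absolute constant.
- We deduce that, for any fixed number of agents and in high dimension, a second nonsmooth agent raises the cost from $O(n/\epsilon^2)$ to $\Theta(n/\epsilon^3)$.

The main tool is Lemma 3. It bounds the progress that $O(n)$ bits can make on an ill-conditioned linear system split between two agents, even after a long earlier conversation about the same matrices.

## 2 RELATED WORK

**Bit complexity.** Tsitsiklis and Luo (1987) began the study of bits in distributed convex optimization. Alistarh and Korhonen (2021) proved unconditional multi-agent bounds that are logarithmic in the accuracy, and Vempala et al. (2020) treated linear systems and linear programs. The nonconvex lower bounds of Sun and Hong (2019), Huang et al. (2022) and Tyurin (2026) restrict the updates or the compressors. Tyurin (2026) names the removal of such restrictions as an open direction.

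**Nonsmooth terms.** Arjevani and Shamir (2015) proved round lower bounds for nonsmooth convex problems under a span assumption. Alghunaim et al. (2021) showed that private nonsmooth terms can prevent linear convergence. Rates of order $\epsilon^{-3}$, up to logarithms, are known in oracle models for composite problems (Drusvyatskiy and Paquette, 2019). Wu et al. (2026) and Pan et al. (2026) proved oracle lower bounds for the related nonconvex-concave problems. These results do not count bits.

**Techniques.** Lemma 2 is a Gaussian version of the density-restoring partition of Göös et al. (2017). Random subspaces and nearly square Gaussian matrices serve as hard instances in Dagan et al. (2019) and Braverman et al. (2020). Our instance also draws on the chain of Carmon et al. (2020), the hidden paths of Babichenko et al. (2019), and the code-offset idea of Juels and Wattenberg (1999). Our upper bound combines an optimistic primal-dual method (Chambolle and Pock, 2011; Wang and Abernethy, 2018) with compression of differences, as used by Chen et al. (2021).

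## 3 PROBLEM SETTING AND MAIN RESULTS

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz and satisfies $\|\nabla f_i(0)\|\le G$. Each $h_i$ is convex and $G$-Lipschitz. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

**Definition 1.** A point $x$ is an *$\epsilon$-solution* if some $\bar x$ satisfies $L\|x-\bar x\|\le\epsilon$ and $\operatorname{dist}(0,\partial\Phi(\bar x))\le\epsilon$.

**Definition 2.** In a *protocol*, the agents share random coins and announce bits to everyone. The coins and earlier bits determine the next speaker. The next bit is an arbitrary measurable function of these and the speaker's own pair $(f_i,h_i)$. One designated agent outputs a point. The *cost* is the worst-case number of bits.

Throughout, $K=L\Delta/\epsilon^2$, logarithms are natural, and $c,C$ denote positive absolute constants.

**Theorem 1.** *There are $c,C>0$ such that the following holds. Let $N=2$, $K\ge C$, $G/\epsilon\ge C$ and $n\ge CK(G/\epsilon)^3\log^2 n$. Suppose a protocol returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Then its cost is at least*

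$$
c\,\frac{nL\Delta G}{\epsilon^3}.
$$

**Theorem 2.** *Let $K\ge1$ and $G\ge2\epsilon$. Under Assumption 1, for all $n$ and $N$, a deterministic protocol finds an $\epsilon$-solution with $O(NnKG/\epsilon)$ bits. If $h_i=0$ for $i\ge2$, then $O(Nn(K+\log(G/\epsilon)))$ bits suffice.*

These protocols run on any connected graph at $N-1$ times the cost, by relaying bits along a spanning tree.

**Corollary 1.** *Fix $N\ge2$ and the constants in Assumption 1. Let $\epsilon\to0$ and $n\ge\epsilon^{-6}$. The optimal cost is $O(n/\epsilon^2)$ if only agent 1 may be nonsmooth. It is $\Theta(n/\epsilon^3)$ if two or more agents may be nonsmooth.*

**Remark 1.** Definition 1 is the usual near-stationarity criterion for weakly convex problems (Davis and Drusvyatskiy, 2019). Chen et al. (2021) measure a primal-dual residual of the local copies. With one nonsmooth agent, a small residual makes that agent's copy approximately stationary, up to graph-dependent constants. With two, this implication can fail, and Theorem 1 makes no claim about the residual criterion.

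## 4 PROOF OF THEOREM 1

The hard instance has $T\asymp K$ stages. Each stage asks for a vector in the intersection of two private subspaces, a problem with condition number $R\asymp G/\epsilon$. Solving one stage unlocks the next.

**Notation 1.** Let $R$ be odd, $d=Rm$ and $\ell=(d-m)/2$. Let $\zeta\ge800$ be a large absolute constant, and put $\rho=e^{-\zeta}$ and $c_0=10^{-10}$. We assume

$$
R\ge C_0,\qquad d\ge C_0TR^3\log^2d, \tag{2}
$$

where $C_0$ is sufficiently large in terms of $\zeta$. For a finite list $X$ of unit vectors in $\mathbb R^d$ and $A\in\mathbb R^{\ell\times d}$, define

$$
\begin{aligned}
&\kappa_X(A)=\exp\Big(-\frac{d^2}{2}\sum_{\xi\in X}\|A\xi\|^2\Big),\qquad
\Sigma_X=\Big(I+d^2\sum_{\xi\in X}\xi\xi^\top\Big)^{-1},\\
&k_X(\xi)=-\tfrac12\log(\xi^\top\Sigma_X\xi)\ge0 .
\end{aligned}
$$

Let $\gamma_X$ be the law of an $\ell\times d$ matrix with independent $\mathcal N(0,\Sigma_X)$ rows, so that $\gamma_X\propto\kappa_X\gamma_\emptyset$. Write $F[X]=\int F\,d\gamma_X$, and use commas to join lists. Gaussian integration gives

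$$
\kappa_Y[X]=\det(I+d^2Y^\top\Sigma_XY)^{-\ell/2}. \tag{3}
$$

Let $\mu_X$ be the law of $g/\|g\|$ for $g\sim\mathcal N(0,\Sigma_X^{-1})$. Its density with respect to the uniform law on the sphere is

$$
(\det\Sigma_X)^{1/2}\,e^{d\,k_X(\xi)}. \tag{4}
$$

For $u\in\mathbb R^d$, let $J_1u$ be $\sqrt R$ times its first $2m$ coordinates. Let $J_2u$ be $\sqrt{R/300}$ times its next $300m$ coordinates, and put $Ju=(J_1u,J_2u)$.

We will use the entropy inequality

$$
\mathbb E_\nu\,\varphi\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^{\varphi}. \tag{5}
$$

### 4.1 The Cost of One Stage

We begin with a moment bound that controls the effect of a block of $c_0d$ bits.

**Lemma 1.** *Let $F\ge0$ satisfy $0<F[X]<\infty$ and $F[X,Y]\le e^{c_0d+m|Y|}F[X]$ for every finite list $Y$. Put $\theta(\xi)=\max\{1,F[X,\xi]/F[X]\}$. Then $\int\theta^4\,d\mu_X\le e^{17m}$.*

*Proof.* Normalize $F[X]=1$. Since $\theta\le e^{2c_0d}$, it suffices to prove $\mu_X(\theta\ge e^t)\le e^{-5t}$ for $4m\le t\le2c_0d$. Integrating this tail gives $\int\theta^4d\mu_X\le e^{16m}+1$.

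Suppose the tail bound fails at $t$, and let $\mu'$ be $\mu_X$ conditioned on $\theta\ge e^t$. Put $K_\xi=\kappa_\xi/\kappa_\xi[X]$ and $Z(A)=\int K_\xi(A)\,d\mu'(\xi)$. In this proof, $\mathbb E$ refers to $A\sim F\gamma_X$. Then $\mathbb EK_\xi=F[X,\xi]$, so $\mathbb EZ\ge e^t$.

For a list $Y$, let $\mathcal G(Y)$ be the Gram matrix of the vectors $\Sigma_X^{1/2}\xi/\|\Sigma_X^{1/2}\xi\|$, $\xi\in Y$. Every principal minor of $\mathcal G(Y)$ is at least $\det\mathcal G(Y)$. Expanding the determinant in (3) into principal minors therefore gives

$$
\mathbb E\prod_{\xi\in Y}K_\xi=F[X,Y]\,\frac{\kappa_Y[X]}{\prod_{\xi\in Y}\kappa_\xi[X]}\le e^{c_0d+m|Y|}\det\mathcal G(Y)^{-d/4}. \tag{6}
$$

Let $P=\lfloor d/(200t)\rfloor$, so that $10^7\le P\le R/800$. Under $\mu_X^{\otimes P}$, the normalized vectors are independent and uniform. Hence $\det\mathcal G$ is a product of independent $\mathrm{Beta}((d-i)/2,\,i/2)$ variables, $1\le i<P$. With $a=(d-i)/2$ and the digamma function $\psi$, the moment of order $-3d/8$ of the $i$th factor is

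$$
\exp\int_0^{i/2}\big(\psi(a+u)-\psi(a+u-3d/8)\big)\,du\le e^{6i}.
$$

Here we used $a-3d/8\ge d/16$ and $\psi'(x)\le2/x$ for $x\ge1$.

Let $Z_0(A)$ be the integral of $\prod_{\xi\in Y}K_\xi(A)$ against $(\mu')^{\otimes P}$, restricted to $\det\mathcal G(Y)<1/2$. By (6) and $\mu'\le e^{5t}\mu_X$,

$$
\mathbb EZ_0\le e^{c_0d+mP+5tP}\,2^{-d/8}e^{3P^2}\le1 .
$$

Call $A$ *good* if $Z_0(A)\le Z(A)^P/2$. For other $A$ we have $Z\le1+Z^P\le1+2Z_0$, so these contribute at most $3$ to $\mathbb EZ$.

Fix a good $A$, and draw $P$ independent vectors from $K_\xi(A)\,d\mu'(\xi)/Z(A)$. With probability at least $1/2$, they satisfy $\det\mathcal G\ge1/2$. In that case the eigenvalues of $\mathcal G$ obey $\sum(\lambda-1-\log\lambda)\le\log2$, so all are below $3$. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/6$ on $(0,3]$, we get $\|\mathcal G-I\|_F^2\le5$.

Let $\mathcal G'$ be the Gram matrix of the first $p=\lfloor10^{-6}P\rfloor$ draws. By exchangeability and Markov's inequality, $\|\mathcal G'-I\|_F^2\le10(p/P)^2$ with probability at least $1/4$. This implies $-\log\det\mathcal G'\le10(p/P)^2$. Integrating (6) over such lists yields

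$$
\mathbb E[Z^p;\ A\text{ good}]\le4\exp\big(c_0d+mp+2.5\,d\,p^2/P^2\big).
$$

We have $P\ge d/(400t)$ and $p\ge10^{-6}P/2$. Taking $p$th roots gives

$$
\mathbb E[Z;\ A\text{ good}]\le\exp(0.16t+m+0.001t)\le e^{t/2}.
$$

Thus $e^t\le3+e^{t/2}$, which is false for $t\ge4$. □

Next, we describe one stage as a separate experiment. Fix a list $X_0$ with $|X_0|\le T$, and put

$$
b=\lfloor c_0d\rfloor,\qquad W=\lfloor R/2100\rfloor .
$$

Draw a uniform unit vector $\xi$. Given $\xi$, draw $A_1,A_2$ independently from $\gamma_{X_0,\xi}$. Agent $i$ sees $A_i$ and may use private randomness.

1. The agents exchange at most $3TRd$ bits.
2. A referee announces a finite-valued message $E$, drawn from a law that depends only on $\xi$, with $I(\xi;E)\le3\zeta m$.
3. The agents exchange $W$ blocks of $b$ bits each.
4. The public history determines a guess $\hat o\in\mathbb R^{300m}$ with $\|\hat o\|\le4$.

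The *null experiment* is the same, except that $A_1,A_2\sim\gamma_{X_0}$ are independent of $\xi$.

Given $(\xi,A_1,A_2)$, the probability of a public history factors as $\Pr(E\mid\xi)\,w_1(A_1)w_2(A_2)$. The first factor is absent before step 2. We maintain a *state* $(F_i,X_i)$ for each agent such that

$$
w_i\kappa_{X_0}=F_i\kappa_{X_i},\qquad 0\le F_i\le1 .
$$

The initial state is $(1,X_0)$. An ordinary bit multiplies the speaker's $F_i$ by the conditional probability of that bit given $A_i$ and the history. In the null experiment, the conditional law of $A_i$ is $F_i\gamma_{X_i}/F_i[X_i]$.

Call a state $(F,X)$ *regular* if $F[X,Y]\le e^{m|Y|}F[X]$ for all $Y$. The following lemma restores regularity by adding announcements, which the original strategies ignore.

**Lemma 2.** *After step 1 and after each block, each agent can make its state regular by an almost surely finite announcement. This announcement depends only on its own state, its matrix and fresh coins. At each of these times, $\mathbb E\log\det\Sigma_{X_i}^{-1}\le m$.*

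*Proof.* In state $(F,X)$, choose a list $Y$, possibly empty, that maximizes $e^{-m|Y|}F[X,Y]$. Since $F\le1$, only lengths $|Y|\le m^{-1}\log(1/F[X])$ matter. Hence a maximizer exists by compactness.

The agent announces "accept" with probability $\kappa_Y(A)$. Its state then becomes $(F,(X,Y))$, which is regular by maximality. Otherwise it announces "reject", replaces $F$ by $F(1-\kappa_Y)$, and repeats.

Let $q_j$ be the null conditional probability of at least $j$ rejections. If $q_j$ stayed bounded away from zero, the lengths $|Y|$ would stay bounded. Each conditional acceptance probability is at least $\kappa_Y[X]\ge(1+d^2)^{-\ell|Y|/2}$, which gives a contradiction. So the procedure ends almost surely. The same holds in the real experiment, whose density with respect to the null one is at most $(1+d^2)^\ell$.

An ordinary bit multiplies $F[X]$ by its null conditional probability $q$. A run of exactly $j$ rejections multiplies it by $q=q_j$. In both cases the null conditional mean of $q^{-1/2}$ is at most $2$. For rejections this follows from

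$$
\sum_j(q_j-q_{j+1})q_j^{-1/2}\le\int_0^1q^{-1/2}dq .
$$

An acceptance multiplies $F[X]$ by at least $e^{m|Y|}$, and $F[X]\le1$ always. There are at most $4TRd$ ordinary bits and restorations per agent. Hence, in the real experiment,

$$
\mathbb E\,e^{m(|X_i|-|X_0|)/2}\le(1+d^2)^\ell\,2^{4TRd}.
$$

Jensen's inequality gives $\mathbb E|X_i|\le T+8TR^2+R\log(1+d^2)$. The claim now follows from (2) and $\log\det\Sigma_X^{-1}\le|X|\log(1+d^2)$. □

These two lemmas show that $W$ blocks are too few to locate $J_2\xi$.

**Lemma 3.** *In the real experiment, $\Pr(\|J_2\xi-\hat o\|\le\rho)\le0.1$.*

*Proof.* Add the announcements of Lemma 2. For a history $\Pi$, let $\nu$ be the posterior law of $\xi$.

If agent $i$ is regular after a restoration, set $\tilde F_i=F_i$. If a block has just ended and agent $i$ has not yet restored its state, set $\tilde F_i=F_i+2^{-b}F_i^{\rm old}$. Here $F_i^{\rm old}$ is its function at the start of the block. In both cases $(\tilde F_i,X_i)$ satisfies the hypothesis of Lemma 1. Let $\theta_i$ be the corresponding function, and define

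$$
D_i=\mathbb E\,k_{X_i}(\xi),\qquad H_i=\mathbb E\log\theta_i(\xi),\qquad V_i=\mathbb E\,\mathrm{KL}(\nu\|\mu_{X_i}).
$$

The $D_i$ are finite by Lemma 2, and $H_i\le m$ after a restoration.

Put $\tilde w_i=\tilde F_i\kappa_{X_i}/\kappa_{X_0}\ge w_i$. By (3) and $\Sigma_{X_i}\preceq\Sigma_{X_0}\preceq I$,

$$
\frac{\tilde w_i[X_0,\xi]}{\tilde w_i[X_0]}
=\frac{\tilde F_i[X_i,\xi]}{\tilde F_i[X_i]}\cdot\frac{\kappa_\xi[X_i]}{\kappa_\xi[X_0]}
\le\theta_i(\xi)\,e^{\ell k_{X_i}(\xi)} .
$$

The weights $Q(\Pi)=\Pr(E)\tilde w_1[X_0]\tilde w_2[X_0]$ have total mass at most $4$. Indeed, without the added terms they are the null probabilities. Within the last block, the ratios $p_i=F_i[X_i]/F_i^{\rm old}[X_i]\le1$ satisfy $\sum p_1p_2=1$ over its $2^b$ outcomes. Hence $\sum(p_1+2^{-b})(p_2+2^{-b})\le4$, and a restoration only splits a weight into parts.

Let $s=0$ before step 2 and $s=3\zeta m$ afterwards. Using $Q$ as a reference measure gives

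$$
I(\xi;\Pi)\le s+\log4+H_1+H_2+\ell(D_1+D_2).
$$

By (4), $V_1=I(\xi;\Pi)-dD_1+\frac12\mathbb E\log\det\Sigma_{X_1}^{-1}$. Since $d=2\ell+m$, Lemma 2 yields

$$
0\le V_1\le s+2m+H_1+H_2+\ell(D_2-D_1)-mD_1 . \tag{7}
$$

The same inequality holds with the agents exchanged.

First, apply both inequalities after the restorations that follow step 1. Their sum gives $D_1+D_2\le8$.

Next, consider the end of a block, before either restoration. The block has not changed $D_1$ or $D_2$. By (5) and Lemma 1, $4H_i\le V_i+17m$. Adding the two forms of (7) then gives

$$
H_1+H_2\le s+19m .
$$

Extend this history by agent 1's restoration alone, and let $D_1'$ be the new value of $D_1$. Now (7) gives

$$
\ell(D_1'-D_2)\le2s+22m\le7\zeta m .
$$

The symmetric bound follows by adding agent 2's restoration alone. As $\ell\ge d/3$, each block raises $\max(D_1,D_2)$ by at most $21\zeta/R$. After the final restorations,

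$$
\max(D_1,D_2)\le8+\zeta/100\le\zeta/50 .
$$

Say $D_1\ge D_2$ at this time. Then (7) gives $V_1\le3\zeta m+4m$. Markov's inequality gives $\Pr(k_{X_1}(\xi)>\zeta/2)\le0.04$.

It remains to bound the event $\mathcal E=\{\|J_2\xi-\hat o\|\le\rho,\ k_{X_1}(\xi)\le\zeta/2\}$. Fix the history and consider $\xi=g/\|g\|\sim\mu_{X_1}$. Except with probability $e^{-d/2}$, we have $g^\top\Sigma_{X_1}g\le4d$. On $\mathcal E$, this implies $\|g\|\le2\sqrt{d/\rho}$.

The $300m$ coordinates of $g$ used by $J_2$ then lie within $a\rho$ of $a\hat o$, for some $0\le a\le2\sqrt{300m/\rho}$. This set is covered by $6/\rho$ balls of radius $4\sqrt{300m\rho}$. These coordinates have covariance at least $I$, so their density is at most $(2\pi)^{-150m}$. Therefore

$$
\mu_{X_1}(\mathcal E)\le e^{-d/2}+(6/\rho)\big(4\sqrt{e\rho}\big)^{300m}\le e^{-75\zeta m}.
$$

Applying (5) to $75\zeta m\,\mathbf 1_{\mathcal E}$ gives $\Pr(\mathcal E)\le(V_1+\log2)/(75\zeta m)\le0.06$. □

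### 4.2 The Hard Instance

Draw independent uniform unit vectors $\xi_1,\dots,\xi_T$. Given these, draw $A_1,A_2$ independently from $\gamma_{\xi_1,\dots,\xi_T}$. Let $\mathcal U=\ker A_1\cap\ker A_2$, let $u'$ denote the projection of $u$ onto $\mathcal U$, and put

$$
\operatorname{res}(u)=(\|A_1u\|+\|A_2u\|)/\sqrt d .
$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$, independent of $\zeta$, such that the following hold with probability at least $0.95$.*

*(a) $\|A_i\|\le3\sqrt d$, and $\|u-u'\|+\|J(u-u')\|\le C_1R\operatorname{res}(u)$ for all $u$.*

*(b) $\|u\|+\|Ju\|\le C_1\|J_1u\|$ for all $u\in\mathcal U$.*

*(c) $\operatorname{res}(\xi_t)\le2/d$, $\|J_1\xi_t\|\le2$ and $\|J_2\xi_t\|\le2$ for all $t$.*

*Proof.* We use standard facts about a $k\times l$ standard Gaussian matrix $Z$ with $2\le k\le l-2$. Its singular values lie within $\sqrt k+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Moreover, for fixed $S$,

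$$
\mathbb E\|Z^+\|\le\frac{e\sqrt l}{l-k},\qquad
\mathbb E\|Z^+\|_F^2=\frac{k}{l-k-1},\qquad
\mathbb E\|ZS\|\le\|S\|_F+\sqrt k\,\|S\|
$$

(Halko et al., 2011, Propositions 10.1 and 10.2). Each estimate below can be made to fail with arbitrarily small constant probability.

Stack $A_1,A_2$ into $A$. The row covariance is at most $I$, which gives the norm bound. It also dominates the projection orthogonal to all $\xi_t$. Thus $AA^\top\succeq ZZ^\top$ for a standard Gaussian $Z$ of size $(d-m)\times(d-T)$. Since $T\le m/2$, we obtain $\|A^+\|\le CR/\sqrt d$ and $\|A^+\|_F\le C\sqrt R$.

The law of $A$ is invariant under right rotations. So the coordinate projection in $JA^+$ may be replaced by $(Z_1Z_1^\top)^{-1/2}Z_1$, where $Z_1$ is an independent $302m\times d$ Gaussian matrix. Hence

$$
\|JA^+\|\le C\sqrt{R/d}\,\big(\|A^+\|_F+\sqrt m\,\|A^+\|\big)\le CR/\sqrt d .
$$

Now (a) follows from $u-u'=A^+Au$.

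The space $\mathcal U$ is distributed as the range of a $d\times m$ Gaussian matrix. The first $2m$ rows of that matrix have least singular value at least $0.3\sqrt m$. Upper singular value bounds for the whole matrix and its first $302m$ rows then give (b).

Finally, the entries of $A_i\xi_t$ are Gaussian with variance at most $d^{-2}$. Chi-square tail bounds give (c), with failure probability at most $CTe^{-cm}$. □

Next, we specify the information needed to run each stage. Put $\eta=\rho/(100C_1)$. Let $\mathcal C$ be a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{300m}$, so that

$$
\rho^{-300m}\le|\mathcal C|\le(3/\rho)^{300m}.
$$

Fix $(\eta/2)$-nets of the balls of radius $3$ in $\mathbb R^{2m}$ and $\mathbb R^{300m}$. Their product has at most $(13/\eta)^{302m}$ elements, and we identify it with a cyclic group $\mathcal Z$.

Draw $c_1,\dots,c_T$ independently and uniformly from $\mathcal C$. Let $v_t$ and $r_t$ be the net points nearest to $J_1\xi_t$ and $J_2\xi_t-c_t$. In this definition, a vector $J_i\xi_t$ of norm above $2$ is first replaced by zero. Put $\omega_t=(v_t,r_t)\in\mathcal Z$. Given $\xi_t$, distinct values of $c_t$ give distinct values of $r_t$. So, for $\zeta$ large,

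$$
I(\xi_t;\omega_t)\le\log|\mathcal Z|-\log|\mathcal C|\le2\zeta m+302m\log(1300C_1)\le2.5\,\zeta m . \tag{8}
$$

We hide this information in tables. Let $M=d^6$.

- Agent 2 receives independent uniform maps $\lambda_1,\dots,\lambda_T:\mathcal C\to[M]$. Put $j_0=1$ and $j_t=\lambda_t(c_t)$.
- For $0\le t\le T$, agent $i$ receives a table $\mathcal T_t^i$ with independent uniform entries $(\alpha_t^i(j),g_t^i(j))\in\mathcal Z\times[M^2]$, $j\in[M]$.
- Each pair of tables is then *linked* by overwriting one entry of agent 1:

$$
\alpha_t^1(j_t)=\omega_{t+1}-\alpha_t^2(j_t),\qquad g_t^1(j_t)=g_t^2(j_t),\qquad\text{where }\omega_{T+1}=0 . \tag{9}
$$

Agent $i$ also receives $A_i$. Call the input *valid* if the conclusions of Lemma 4 hold and $g_t^1(j)\ne g_t^2(j)$ whenever $j\ne j_t$. This has probability at least $0.9$.

We now turn the inputs into functions. Recall that $\mathbb R^k$ contains $\lfloor e^{ck}\rfloor$ unit vectors with pairwise inner products at most $0.1$. Fix such a family $q(j,g)$ in dimension $m'=O(\log d)$, indexed by $[M]\times[M^2]$. Fix another in $\mathbb R^d$, with members $a(t,j)$ and $a(t,j,\alpha)$ for $0\le t<T$, $j\in[M]$ and $\alpha\in\mathcal Z$. This is possible by (2).

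Put $\mathcal S_t^i=\{q(j,g_t^i(j)):j\in[M]\}$. On valid inputs, $\mathcal S_t^1\cap\mathcal S_t^2$ consists of the single point $q_t=q(j_t,g_t^2(j_t))$.

The variable is $x=(z_1,\dots,z_T,y,w,u,p,o)$, with $z_t\in\mathbb R^{m'}$, $y,w,u\in\mathbb R^d$, $p\in\mathbb R^{2m}$ and $o\in\mathbb R^{300m}$. Its dimension is at most $5d$.

Fix smooth nonincreasing functions $\beta,\chi:[0,\infty)\to[0,1]$ with these properties:

- $\beta=1$ on $[0,1/8]$, and $\beta=0$ on $[1/4,\infty)$;
- $\chi=1$ near $0$, $\chi=0$ on $[1/2,\infty)$, and $\chi'\le-1$ on $[1/8,1/4]$.

The *lookup* sending points $a$ to values $V_a$ is the map $\sum_a\beta(\|\cdot-a\|)V_a$. Define the following maps.

- Let $s_t(z_t)=1-\sum_{q\in\mathcal S_t^2}\beta(\|z_t-q\|)$. For $1\le t<T$, let $b_t(z_t)$ be the lookup $q(j,g_t^2(j))\mapsto a(t,j)$, and let $b_0\equiv a(0,1)$. Put
$$
\Psi_1(z)=\sum_{t=1}^Ts_t\,\beta(s_1+\dots+s_{t-1})\,b_{t-1}.
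$$
- Let $\Psi_2(y)$ be the lookup $a(t,j)\mapsto a(t,j,\alpha_t^1(j))$.
- For each $(t,j,\alpha)$, write $(v,r)=\alpha+\alpha_t^2(j)$. Let $\Psi_3(w)$ be the lookup $a(t,j,\alpha)\mapsto v$.
- With the same $r$, and with $j'=\lambda_{t+1}(c)$, put
$$
\Psi_4(w,o,z)=\sum_{t,j,\alpha}\sum_{c\in\mathcal C}\beta(\|w-a(t,j,\alpha)\|)\,\beta\Big(\frac{\|o-r-c\|}{\rho}\Big)\,\beta\Big(\frac{\|z_{t+1}\|}{16}\Big)\big\langle q(j',g_{t+1}^2(j')),z_{t+1}\big\rangle .
$$

Thus $\Psi_1$ selects the first unsolved stage, $\Psi_2$ and $\Psi_3$ retrieve its data, and $\Psi_4$ pulls its block toward the answer. With $\mathcal H(v)=\sqrt{1+\|v\|^2}-1$, the unscaled functions are

$$
\begin{aligned}
\bar f_1&=\Lambda_2\mathcal H(w-\Psi_2(y))+\frac{\Lambda_5}{2}\sum_{t=1}^T\operatorname{dist}^2\big(z_t,\operatorname{conv}(\{0\}\cup\mathcal S_t^1)\big),\\
\bar f_2&=\Lambda_1\mathcal H(p-\Psi_3(w))+\Lambda_3\mathcal H(y-\Psi_1(z))-\Psi_4-\Lambda_4\sum_{t=1}^T\sum_{q\in\mathcal S_t^2}\chi(\|z_t-q\|),\\
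\bar h_1&=\Lambda_6R\,\|A_1u\|/\sqrt d,\\
\bar h_2&=\Lambda_6R\,\|A_2u\|/\sqrt d+\Lambda_6\sqrt R\,\|(p,o)-Ju\| .
\end{aligned}
$$

The absolute constants $\Lambda_1,\dots,\Lambda_6$ are chosen in this order, each sufficiently large in terms of $\rho$ and its predecessors. Each pair $(\bar f_i,\bar h_i)$ depends only on agent $i$'s input. Write $\bar f=\bar f_1+\bar f_2$, $\bar h=\bar h_1+\bar h_2$ and $\bar\Phi=\bar f+\bar h$.

We first check the regularity of these functions.

**Lemma 5.** *There is an absolute constant $L_0\ge1$ such that, on valid inputs, $\nabla\bar f_i$ is $L_0$-Lipschitz, $\|\nabla\bar f_i(0)\|\le L_0$, $\bar h_i$ is convex and $L_0R$-Lipschitz, and $\bar\Phi(0)-\inf\bar\Phi\le L_0T$.*

*Proof.* The summands of each lookup have disjoint supports. So do the summands of $\Psi_4$, and the $\chi$-terms within one block. Hence these maps and their first two derivatives are bounded by absolute constants.

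For $\Psi_1$, differentiate along a unit direction $(\dot z_t)_t$. Since $s_t\ge0$ has bounded Hessian,

$$
|\dot s_t|\le C\sqrt{s_t}\,\|\dot z_t\|,\qquad|\ddot s_t|\le C\|\dot z_t\|^2 .
$$

Only indices with $s_1+\dots+s_{t-1}\le1/4$ contribute. They form an initial segment on which $\sum s_t\le5/4$. By Cauchy–Schwarz, $\sum(s_t+|\dot s_t|+|\ddot s_t|)\le C$ on this segment. The product rule now bounds $\Psi_1$ and its first two derivatives.

The first two derivatives of $\mathcal H$ are bounded. The sums over $t$ in $\bar f_1$ and $\bar f_2$ are block separable, and the squared distance to a convex set is $2$-smooth. This proves smoothness.

At the origin, the distance and $\chi$-terms vanish together with their gradients. Also $\bar\Phi(0)\le C$ and $\bar\Phi\ge-\Lambda_4T-C$. The claim on $\bar h_i$ follows from $\|A_i\|\le3\sqrt d$ and $\|J\|=\sqrt R$. □

The next lemma shows that an approximately stationary point contains the answers to all stages.

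**Lemma 6.** *On valid inputs, if $\operatorname{dist}(0,\partial\bar\Phi(x))\le1/200$, then $\|z_t-q_t\|<1/8$ for all $t$.*

*Proof.* In this proof $C$ does not depend on the $\Lambda_i$.

Let $\mathcal L=\{(u,Ju):u\in\mathcal U\}$, on which $\bar h=0$. By Lemma 4(a), the distance from $(u,p,o)$ to $\mathcal L$ is at most $C\bar h/\Lambda_6$. Stationarity provides a subgradient of $\bar h$ with norm at most $\Lambda_1+C$. Convexity then gives $\bar h\le C(\Lambda_1+C)\bar h/\Lambda_6$, so $\bar h=0$. Hence $(u,p,o)\in\mathcal L$, and the subgradient is orthogonal to $\mathcal L$. Since $\nabla_u\bar f=0$ and $\|\nabla_o\bar f\|\le C$, Lemma 4(b) gives

$$
\Lambda_1\big|\langle\nabla\mathcal H(p-\Psi_3(w)),J_1e\rangle\big|\le C\|J_1e\|\qquad\text{for all }e\in\mathcal U. \tag{10}
$$

Stationarity in $w$ gives $\Lambda_2\|\nabla\mathcal H(w-\Psi_2(y))\|\le C\Lambda_1$. Stationarity in $y$ gives $\Lambda_3\|\nabla\mathcal H(y-\Psi_1(z))\|\le C\Lambda_2$. Therefore

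$$
\|w-\Psi_2(y)\|<1/8,\qquad\|y-\Psi_1(z)\|<1/8 . \tag{11}
$$

Stationarity in $z_t$ places $z_t$ within $C\Lambda_4/\Lambda_5\le1/2000$ of $\operatorname{conv}(\{0\}\cup\mathcal S_t^1)$. Thus $\|z_t\|\le1.0005$, and $z_t$ is at distance more than $1/2$ from every point of $\mathcal S_t^2\setminus\{q_t\}$.

Let $\partial_t$ be the derivative of $\bar f$ along $q_t-z_t$ in block $t$. Stationarity gives $\partial_t\ge-3/200$. The distance term contributes at most zero to $\partial_t$, since it is convex and minimized at $q_t$. The $\chi$-term also contributes at most zero.

If $1/8\le\|z_t-q_t\|\le1/4$, then $\partial_t\le-\Lambda_4/8+C\Lambda_3$, which is impossible. Consequently every $s_t$ is $0$ or $1$, and $\Psi_1$ is constant near $z$.

Suppose that $t$ is the first index with $s_t=1$. Then $\Psi_1(z)=a(t-1,j_{t-1})$. By (11), $w$ is within $1/8$ of $a(t-1,j_{t-1},\alpha_{t-1}^1(j_{t-1}))$. By (9), the pair attached to this point is $(v_t,r_t)$. In particular $\Psi_3(w)=v_t$.

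Lemma 4 gives $\|J(\xi_t-\xi_t')\|\le2C_1/m\le\eta/2$, so $\|J_1\xi_t'-v_t\|\le\eta$. Put $D=\|p-J_1\xi_t'\|$. Taking $e=u-\xi_t'$ in (10) yields

$$
\Lambda_1(D-\eta)\le C\sqrt{1+(D+\eta)^2}.
$$

For $\Lambda_1$ large, this forces $D\le2\eta$. By Lemma 4(b),

$$
\|o-r_t-c_t\|\le2C_1\eta+\eta<\rho/8 .
$$

Hence $\Psi_4=\langle q_t,z_t\rangle$ near $x$. Since $\|z_t-q_t\|>1/4$, we obtain

$$
\partial_t\le-\langle q_t,q_t-z_t\rangle=-\tfrac12\big(\|z_t-q_t\|^2+1-\|z_t\|^2\big)\le-\tfrac1{40}.
$$

This contradicts $\partial_t\ge-3/200$. So all $s_t$ vanish. □

### 4.3 Adding the Costs of the Stages

Fix a deterministic protocol with exactly $B\le TRd$ bits, and let $\pi_k$ denote its first $k$ bits. Put $\delta=1/(1000T)$. For $0\le t\le T+1$, let $\mathbb P_t$ be the input law in which only the tables $0,\dots,t-1$ are linked. The hard instance has law $\mathbb P_{T+1}$.

Fix $t\ge1$ and all of agent 2's input except $\lambda_t$. For a bit string $\pi$, let $\mathcal R_t(\pi)$ be the set of maps $\lambda_t$ consistent with agent 2's bits in $\pi$. We say that $\pi$ *exposes* $c\in\mathcal C$ at stage $t$ if both of the following hold:

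- $\mathcal R_t(\pi)$ has density at least $\delta2^{-B-1}$;
- for $\lambda$ uniform in $\mathcal R_t(\pi)$, the law of $\lambda(c)$ is more than $\delta$ from uniform in total variation.

By subadditivity of entropy and Pinsker's inequality, one string exposes at most $\log(2^{B+1}/\delta)/(2\delta^2)$ points. So the one-bit extensions of the prefixes of a transcript expose at most $d^7$ points in total. We call these points agent 2's *list* for stage $t$. Agent 2 can compute it.

Let $\sigma_t$ be the first $k<B$ such that a one-bit extension of $\pi_k$ exposes $c_t$ at stage $t$. Put $\sigma_t=B$ if there is none, and put $\sigma_0=0$. Note that $\pi_{\sigma_t}$ itself does not expose $c_t$.

We first show that a link is almost undetectable up to this time.

**Lemma 7.** *For $0\le t\le T$, let $\Omega_t$ consist of all $\xi_s,c_s$ and all inputs except $\mathcal T_t^1$. The laws of $(\Omega_t,\pi_{\sigma_t})$ under $\mathbb P_t$ and $\mathbb P_{t+1}$ are within $4\delta$ in total variation. Moreover, for $t\ge1$, any function of $\pi_{\sigma_t}$ equals $j_t$ with $\mathbb P_t$-probability at most $1/M+2\delta$.*

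*Proof.* The law of $\Omega_t$ is the same under both measures. This settles $t=0$. Let $t\ge1$, write $\pi=\pi_{\sigma_t}$, and work under $\mathbb P_t$.

The map $\lambda_t$ is independent of all other variables. Given those variables and $\pi$, it is uniform on $\mathcal R_t(\pi)$. There are fewer than $2^{B+1}$ strings, so the density condition fails with probability at most $\delta$. Otherwise $j_t$ is conditionally within $\delta$ of uniform. Thus, jointly with $\pi$ and the variables other than $\lambda_t$, the index $j_t$ is within $2\delta$ of an independent uniform index. This proves the second claim.

Let $\Omega'$ be $\Omega_t$ without $\lambda_t$ and $\mathcal T_t^2$. The stopping rule depends only on the transcript, $c_t$ and agent 2's input. Therefore, given $(\Omega_t,\pi)$, the table $\mathcal T_t^1$ is uniform among those consistent with agent 1's bits. Let $\varrho_j$ be the resulting density of its $j$th entry with respect to the uniform law. It depends only on $(\Omega',\pi)$.

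By (9), linking sets that entry to $\iota(\mathcal T_t^2(j_t))$ when $j=j_t$, where $\iota$ is a bijection determined by $\Omega'$. So the total variation distance in the lemma equals

$$
\mathbb E\Big(1-\varrho_{j_t}\big(\iota(\mathcal T_t^2(j_t))\big)\Big)_+
\le2\delta+\frac1M\sum_{j}\mathbb E\Big(1-\varrho_j\big(\iota(\mathcal T_t^2(j))\big)\Big)_+ .
$$

For $i=1,2$, the entries of $\mathcal T_t^i$ are independent and uniform given $\Omega'$. Hence

$$
\sum_jI(\mathcal T_t^i(j);\pi\mid\Omega')\le B+1 .
$$

By Pinsker's inequality, the mean distance of an entry's conditional law from uniform is at most $\sqrt{(B+1)/(2M)}\le\delta$.

The case $i=2$ lets us replace $\mathcal T_t^2(j)$ by a fresh uniform entry at a cost of $\delta$. What remains is the mean distance of $\varrho_j$ from uniform. By the case $i=1$, it is at most $\delta$. □

We can now apply Lemma 3 to each stage. Put $B_0=(W-1)b$.

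**Lemma 8.** *For $1\le t\le T$, we have $\mathbb P_t\big(\sigma_t<\min\{B,\sigma_{t-1}+B_0\}\big)\le0.13$.*

*Proof.* We build an experiment of the kind in Section 4.1. Draw the inputs from $\mathbb P_{t-1}$. Make everything public except $\xi_t,c_t,A_1,A_2$ and $\mathcal T_{t-1}^1$. The last of these serves as agent 1's private randomness. Also draw a public uniform hash function from $\mathcal C$ to $[100d^7]$.

The public variables are independent of $(\xi_t,c_t)$. Conditioned on them, the matrices have the required law with $\xi=\xi_t$ and $X_0=(\xi_s)_{s\ne t}$.

1. The agents run the protocol until time $\sigma_{t-1}$. Before each bit, agent 2 says whether this time has come. This uses at most $2B+1$ bits.
2. The referee announces $\omega_t$ and the hash of $c_t$. By (8) and (2), this carries at most $3\zeta m$ nats of information about $\xi_t$.
3. Agent 1 redraws $\mathcal T_{t-1}^1$ uniformly among the tables that satisfy (9) and are consistent with its earlier bits. If there is none, it chooses arbitrarily. The agents run $B_0$ further bits, padding if the protocol ends.
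4. In one last block, agent 2 names a point $\hat c$ of its stage-$t$ list that has the announced hash, or an arbitrary point of $\mathcal C$ if there is none. This fits in $b$ bits by (2). The guess is $\hat o=r_t+\hat c$.

The redrawn table has exactly its $\mathbb P_t$-conditional law given $(\Omega_{t-1},\pi_{\sigma_{t-1}})$. By Lemma 7, the joint law of $\Omega_{t-1}$ and the simulated transcript is therefore within $4\delta$ of its law under $\mathbb P_t$.

On the event in the lemma, $c_t$ is in agent 2's list. Another list element has the same hash with probability at most $0.01$. Also $\|J_2\xi_t\|>2$ with probability at most $0.01$. Outside these cases, $\hat c=c_t$ and $\|J_2\xi_t-\hat o\|\le\rho$. By Lemma 3, the probability in question is at most $0.1+0.02+4\delta\le0.13$. □

*Proof of Theorem 1.* For a small absolute constant $c$, let $T=\lfloor cK\rfloor$, let $R$ be the largest odd integer at most $cG/\epsilon$, and let $m=\lfloor n/(5R)\rfloor$. The hypotheses imply (2). Put $\vartheta=400L_0\epsilon/L$ and

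$$
f_i(x)=400\epsilon\vartheta\,\bar f_i(x/\vartheta),\qquad h_i(x)=400\epsilon\vartheta\,\bar h_i(x/\vartheta),
$$

ignoring unused coordinates. By Lemma 5, valid inputs satisfy Assumption 1.

If $x$ is an $\epsilon$-solution, then $x/\vartheta$ is within $1/400$ of a point to which Lemma 6 applies. Hence $x$ determines $q_T$, and therefore $j_T$.

Pad the given protocol to a fixed length, and let the output agent append its guess of $j_T$ using $O(\log d)$ bits. Let $B$ be the total length. If $B>TRd$, the theorem holds. Otherwise, fix the coins so that the guess is correct with $\mathbb P_{T+1}$-probability at least $0.9\cdot\frac23=0.6$.

By Lemma 7 with $t=T$, the probability of a correct guess together with $\sigma_T=B$ is at most $1/M+6\delta$. Thus

$$
\mathbb P_{T+1}(\sigma_T<B)\ge0.55 . \tag{12}
$$

Put $\tau_t=\min_{s\ge t}\sigma_s$, so that $0=\tau_0\le\dots\le\tau_T=\sigma_T$. Define

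$$
\mathcal B_t=\big\{\tau_t<\min(B,\tau_{t-1}+B_0)\big\}.
$$

For every $s\ge t$ we have $\tau_t\le\sigma_s$, so $\mathcal B_t$ is determined by $(\Omega_s,\pi_{\sigma_s})$. Applying Lemma 7 for $s=t,\dots,T$ gives

$$
\mathbb P_{T+1}(\mathcal B_t)\le\mathbb P_t(\mathcal B_t)+4T\delta .
$$

On $\mathcal B_t$, either the event of Lemma 8 occurs, or $\sigma_s<B$ for some $s>t$. Under $\mathbb P_t$, each such $c_s$ is independent of the inputs. It therefore lies in its list with probability at most $d^7/|\mathcal C|$. Hence

$$
\mathbb P_{T+1}(\mathcal B_t)\le0.13+Td^7/|\mathcal C|+4T\delta\le0.15 .
$$

Together with (12), this shows that $\tau_t-\tau_{t-1}\ge B_0$ with probability at least $0.4$. Summing over $t$, we obtain

$$
B\ge\mathbb E\,\tau_T\ge0.4\,TB_0=\Omega(TRd)=\Omega(nKG/\epsilon).
$$

Removing the $O(\log d)$ appended bits proves the theorem. □

## 5 PROOF OF THEOREM 2

**Notation 2.** To *send* $S\in\mathbb R^n$ with accuracy $\nu$ from a public prediction $S'$, an agent rounds $\sqrt n(S-S')/\nu$ to an integer vector. It encodes each entry $k$ with $O(\log(2+|k|))$ bits, using a prefix code. The decoded vector $\hat S$ satisfies $\|\hat S-S\|\le\nu$. By concavity, the cost is

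$$
O\big(n\log(2+\|S-S'\|/\nu)\big). \tag{13}
$$

Write $f$ and $h$ for the averages of the $f_i$ and the $h_i$.

We first compute a proximal point of $h$, using on average $O(1)$ bits per coordinate, agent and iteration.

**Lemma 9.** *Let $z$ be public, $P(u)=\frac12\|u-z\|^2+h(u)/L$ and $r=G/L$. For every integer $M\ge1$, the agents can compute a public point $\bar u$ with $P(\bar u)-\min P\le272r^2/M^2$, using $O(NnM)$ bits.*

*Proof.* Let $g_i=h_i/L$. The domain of its conjugate $g_i^*$ lies in the ball of radius $r$. We have $P(u)=\max_y\mathcal L(u,y)$, where

$$
\mathcal L(u,y)=\tfrac12\|u-z\|^2+\frac1N\sum_i\big(\langle y_i,u\rangle-g_i^*(y_i)\big).
$$

Put $a_k=k/8$, $\bar a_k=\sum_{j\le k}a_j=k(k+1)/16$ and $\nu_k=rk/\sqrt M$. The quantities $a_k,y_i^k,S_i^k,\hat S_i^k$ are zero for $k\le0$. For $k=1,\dots,M$, agent $i$ sends

$$
S_i^k=\sum_{j<k}a_jy_i^j+a_ky_i^{k-1}
$$

with accuracy $\nu_k$ from the prediction $2\hat S_i^{k-1}-\hat S_i^{k-2}$. The agents then set

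$$
u^k=z-\frac{1}{N\bar a_k}\sum_i\hat S_i^k,\qquad
y_i^k=\arg\max_y\Big\{a_k\big(\langle y,u^k\rangle-g_i^*(y)\big)-\tfrac12\|y-y_i^{k-1}\|^2\Big\}.
$$

Let $e_i^k=y_i^k-y_i^{k-1}$ and $D_k=\frac1N\sum_i\|e_i^k\|^2$. Strong concavity of the update and telescoping give, for every $y$ in the domain,

$$
\sum_ka_k\big(\mathcal L(u^k,y)-\mathcal L(u^k,y^k)\big)\le\frac{r^2}{2}-\frac12\sum_kD_k . \tag{14}
$$

The quadratic $Q_k(u)=\sum_{j\le k}a_j\mathcal L(u,y^j)$ has curvature $\bar a_k$. Its minimizer is within $(a_k\sqrt{D_k}+\nu_k)/\bar a_k$ of $u^k$. Hence

$$
a_k\mathcal L(u^k,y^k)=Q_k(u^k)-Q_{k-1}(u^k)\le\min Q_k-\min Q_{k-1}+\frac{a_k^2D_k+\nu_k^2}{\bar a_k}.
$$

The last term is at most $D_k/4+16r^2/M$, and $\min Q_M\le\bar a_M\min P$. Sum over $k$, add (14), and maximize over $y$. For $\bar u=\sum_ka_ku^k/\bar a_M$, this gives

$$
\bar a_M\big(P(\bar u)-\min P\big)+\frac14\sum_kD_k\le17r^2 .
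$$

This proves the accuracy claim, and also $\sum_kD_k\le68r^2$.

To count bits, note that

$$
S_i^k-2S_i^{k-1}+S_i^{k-2}=2a_{k-1}e_i^{k-1}-a_{k-2}e_i^{k-2}+y_i^{k-1}/8 .
$$

So the prediction error divided by $\nu_k$ is at most

$$
3+\sqrt M\big(\|e_i^{k-1}\|+\|e_i^{k-2}\|\big)/r+\sqrt M/k .
$$

The squares of these ratios sum to $O(NM)$. The cost follows from (13) and $\log(2+t)\le1+t^2$. □

*Proof of Theorem 2.* Put $\eta=\epsilon/100$ and $x^0=0$. At step $t$, each agent sends $\nabla f_i(x^t)$ with accuracy $\eta$. The prediction is its previously decoded gradient, or zero when $t=0$. Let $\hat g$ be the average of the decoded vectors.

Apply Lemma 9 with $z=x^t-\hat g/L$ and $M=\lceil17G/\eta\rceil$, and call the result $x^{t+1}$. Put $s_t=L\|x^{t+1}-x^t\|$. If $s_t\le\epsilon/4$, stop and output $x^{t+1}$.

Let $u$ minimize $P$. Then $P(x^{t+1})-P(u)\le\eta^2/L^2$, so $L\|x^{t+1}-u\|\le1.5\eta$. Optimality of $u$ gives

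$$
\nabla f(u)-\hat g-L(u-x^t)\in\partial\Phi(u).
$$

At termination, this vector has norm at most $2(s_t+1.5\eta)+\eta\le\epsilon$. Thus the output is an $\epsilon$-solution.

At every other step, $s_t>25\eta$. Smoothness of $f$ and strong convexity of $P$ give

$$
\Phi(x^t)-\Phi(x^{t+1})\ge\frac1L\Big(\frac{(s_t-1.5\eta)^2}{2}-\eta^2-\eta s_t\Big)\ge\frac{s_t^2}{3L}.
$$

So there are at most $48K$ such steps, and their $s_t^2$ sum to at most $3L\Delta$. By (13), all gradient messages together cost $O(Nn(K+\log(G/\epsilon)))$ bits. The calls to Lemma 9 cost $O(NnKG/\epsilon)$ bits. This proves the first claim.

Now suppose $h_i=0$ for $i\ge2$. Agent 1 keeps $x^t$ and computes $x^{t+1}=u$ by itself. It sends $x^t$ with accuracy $\eta/(2L)$, predicted by the previously decoded iterate. The agents send their gradients at the decoded point with accuracy $\eta/2$. We still have $\|\hat g-\nabla f(x^t)\|\le\eta$, so the same analysis applies without Lemma 9. This proves the second claim. □

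*Proof of Corollary 1.* The upper bounds follow from Theorem 2. For the lower bound, take a two-agent instance with constants $2L/N$, $2G/N$ and $\Delta$. Give $N/2$ times its functions to two agents that may be nonsmooth, and give zero functions to the others. The objective is unchanged, and an $\epsilon$-solution of the new instance is one of the original instance. Two parties can simulate the protocol at the same cost. For small $\epsilon$, the bound $n\ge\epsilon^{-6}$ implies the dimension condition, so Theorem 1 applies. □

## 6 CONCLUSION

For small $\epsilon$ and polynomially large dimension, two agents with private Lipschitz nonsmooth terms need $\Theta(nL\Delta G/\epsilon^3)$ bits to reach near-stationarity. Hence, under this criterion, no compressor or local solver extends the $O(n/\epsilon^2)$ cost from one nonsmooth agent to two. Our results leave open the optimal dependence on $N$, the complexity in low dimension, and the bit complexity under the primal-dual residual criterion.

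## References

S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. *IEEE Transactions on Automatic Control*, 2021.

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. In *NeurIPS*, 2021.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. In *STOC*, 2019.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 2011.

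C. Chen, J. Zhang, L. Shen, P. Zhao, and Z.-Q. Luo. Communication efficient primal-dual algorithm for nonconvex nonsmooth distributed optimization. In *AISTATS*, 2021.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 2011.

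X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In *NeurIPS*, 2022.

A. Juels and M. Wattenberg. A fuzzy commitment scheme. In *ACM CCS*, 1999.

S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. *arXiv preprint arXiv:2609.14235*, 2026.

H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 2019.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. *arXiv preprint arXiv:2603.20735*, 2026.

S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

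J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. *arXiv preprint arXiv:2609.14233*, 2026.
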